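# The best order on quasi-uniform meshes is 15/11 for parabolic optimal control with a regular moving active curve

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much can be gained by adapting a fixed spatial mesh to a moving active set. The setting is distributed control of the heat equation in two dimensions, with a pointwise state bound and no control bounds, discretized by dG(0) in time and linear elements in space. Suppose that the solution is sufficiently regular and touches the bound quadratically along a moving curve carrying a positive multiplier. Then the $L^2$ error of the control is at least $c(k+h^{15/11})$ on every quasi-uniform mesh, although the best approximation error is $O(k+h^{3/2})$. If the nodes lie on positions of the curve which are about $h$ apart, the error is at least $c(k+h^{5/4})$. For a regular solution with a single smooth closed active curve, both bounds are attained. The optimal meshes we construct are spirals which cross the curve at an angle of order $h^{1/11}$.

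**Keywords** Optimal control problem · Parabolic equation · State constraints · Finite element method · Lower error bound · Moving active set

## 1 Introduction

Our subject is the discretization of the problem

$$\min_{u\in L^2(\Omega_T)}\ \frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\frac\alpha2\|u\|_{L^2(\Omega_T)}^2 \tag{1.1}$$

subject to

$$y_t-\Delta y+y=f+u\ \text{ in }\Omega_T,\quad \partial_ny=0\ \text{ on }\partial\Omega\times(0,T],\quad y(0)=y_0,\quad y\le\phi\ \text{ in }\Omega_T. \tag{1.2}$$

Here $\Omega\subset\mathbb R^2$ is bounded, smooth and convex, $\Omega_T=\Omega\times(0,T]$, $f,y_d\in L^2(\Omega_T)$, and $\alpha>0$ and $\phi$ are constants.

For this problem with additional control bounds, Gong and Hinze [9] proved that the dG(0)–cG(1) scheme converges with order $h+k^{1/2}$ up to logarithms. Comparable orders were obtained by Christof and Vexler [4] for pure state constraints, and in [11, 12] for constraints on spatial averages. Controls depending only on time are treated in [6]. For elliptic problems in the plane the general estimates are essentially of first order [3, 5], and an example for their optimality is given in [15]. In semi-infinite programming the order is known to depend on the grid and on the structure of the active set [13, 14].

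In Example 2 of [9], which goes back to [10], the constraint is active on an expanding circle. The computations there use special meshes which resolve the circle at the time levels. This raises a question which, as far as we know, has not been studied. *If the motion of the active curve is known in advance, what is the best time-independent mesh, and which order does it give?*

Under the assumptions of Sect. 2, which the example satisfies, we answer this question within the class of quasi-uniform triangulations. If the active set contains a piece of a regular moving curve, then Theorem 1 gives, on **every** such mesh,

$$\|u-u_{h,k}\|_{L^2(\Omega_T)}\ge c\,(k+h^{15/11}). \tag{1.3}$$

If the active set is one smooth closed moving curve, then Theorem 2 provides meshes with

$$\|u-u_{h,k}\|_{L^2(\Omega_T)}\le C\,(k+h^{15/11}). \tag{1.4}$$

The obvious choice, rings of nodes which follow the curve, is not optimal: it is limited to $k+h^{5/4}$, and this order is attained too. The estimates contain no logarithms and need no coupling of $h$ and $k$.

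The exponent has the following heuristic explanation. Put the nodes on positions of the curve at distance $\delta$, with spacing $\ell$ along each of them, so that $\ell\delta\approx h^2$. Replacing a line measure by point masses costs $\ell^{3/2}$. Moreover, the discrete contact set rests on one row of nodes and then jumps to the next. This perturbs the control by about $\delta$ in a layer of width $\sqrt\delta$, which costs $\delta^{5/4}$. The two terms balance for $\ell=h^{10/11}$ and $\delta=h^{12/11}$. To show that no other arrangement does better, we count the breakpoints of a lower envelope of parabolas in time.

Section 2 states the assumptions. Section 3 introduces the scheme and the spiral meshes and proves consistency estimates. The lower and upper bounds follow in Sect. 4, and Sect. 5 applies them to the expanding circle.

## 2 Optimal control problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the subscript $T$ for $L^2(\Omega_T)$. The norm of $L^2(D)$ is $\|\cdot\|_D$. The norm and seminorm of $H^s(D)$ are $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$, where $D=\Omega$ is omitted. Let $a(v,\varphi)=(\nabla v,\nabla\varphi)+(v,\varphi)$, and let $A$ be the associated Neumann operator. The symbol $\asymp$ denotes two-sided bounds with positive constants.

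Let $(y,u)$ be the solution of (1.1)–(1.2). We put $w=\phi-y\ge0$ and denote the active set by $\mathcal A=\{(x,t)\in\bar\Omega_T:w(x,t)=0\}$.

**Assumption 1** (Regularity) We have $y\in H^1(0,T;H^2(\Omega))$. There are $p\in H^1(\Omega_T)$ and a nonnegative measure $d\mu=d\mu_t\,dt$, concentrated on $\mathcal A$, such that

$$-(p_t,v)+a(p,v)=(y-y_d,v)+\int v\,d\mu_t,\qquad p(T)=0,\qquad \alpha u+p=0, \tag{2.1}$$

$$\int v^2\,d\mu_t\le C\|v\|\,\|v\|_1 \tag{2.2}$$

for almost all $t$ and all $v\in H^1(\Omega)\cap C(\bar\Omega)$.

Here (2.1) is the usual optimality system, which by convexity is also sufficient. Inequality (2.2) holds for bounded densities on $\Omega$ or on finitely many uniformly Lipschitz curves.

The lower bounds need in addition only a local hypothesis.

**Assumption 2** (A piece of a moving curve) There are a disc $U_0\Subset\Omega$, an open interval $J_0\Subset(0,T)$, a function $\tau\in C^1(\bar U_0)$ with values in $J_0$ and $\nabla\tau\ne0$, and a positive Lipschitz function $\lambda$ on $\bar U_0\times\bar J_0$ such that

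$$w(x,t)=\lambda(x,t)\,(t-\tau(x))^2 \tag{2.3}$$

on $U_0\times J_0$. Moreover, $\mu_t$ is at least a fixed positive multiple of arc length on $\Gamma(t)=\{\tau=t\}$.

Thus $\tau(x)$ is the time at which the curve arrives at $x$. For the upper bound the whole active set has to be of this kind. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Assumption 3** (One closed moving curve) There are a smooth diffeomorphism $\Psi$ of $\mathbb R^2=\mathbb C$, a choice of sign, and an open interval $J^*\Subset(0,T)$ containing $J=[T_1,T_2]$ with the following properties. Put

$$X(r,\theta)=\Psi(e^{\pm r+i\theta}),\qquad U=X(J^*\times\mathbb T),\qquad \tau(X(r,\theta))=r,\qquad \Gamma(r)=X(r,\mathbb T).$$

1. We have $U\Subset\Omega$ and $\mathcal A=\{(x,t):t\in J,\ x\in\Gamma(t)\}$.
2. Identity (2.3) holds on $\bar U\times J$ with a positive Lipschitz function $\lambda$.
3. The state is Lipschitz on $U\times(0,T)$ and belongs to $L^\infty(0,T;H^{17/5}(U))$.
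4. We have $\int v\,d\mu_t=\int_{\mathbb T}v(X(t,\theta))\,m(t,\theta)\,d\theta$, where $m\ge0$ is Lipschitz, vanishes for $t\notin J$, and is not identically zero.

Assumption 3 implies Assumption 2 near any point where $m>0$. The assumptions allow the third derivatives of $y$ to jump across the curve, as happens when $f$ is smooth and $u$ has a kink. We fix a time $T_0>0$ to the left of $\bar J_0$ and, under Assumption 3, of $\bar J^*$.

## 3 Finite element discretization and consistency estimates

Let $\mathcal T^h$ be a shape regular triangulation with nodes $x_i$ and element diameters comparable to $h$. Let $V^h$ be the space of continuous piecewise linear functions, with nodal basis $\varphi_i$. As in [9], boundary nodes lie on $\partial\Omega$, the functions are extended linearly from the boundary elements to $\Omega$, and integrals are exact. Constants depend on the mesh only through its shape regularity and quasi-uniformity.

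We denote the Lagrange interpolation, the Ritz projection for $a$ and the $L^2$ projection by $\Pi_h$, $R_h$ and $P_h$. The operator $A_h$ on $V^h$ is defined by $(A_hV,\Phi)=a(V,\Phi)$. We use the standard inverse estimates, the equivalence $\|V\|^2\asymp h^2\sum_iV(x_i)^2$, and

$$\|v-\Pi_hv\|_j+\|v-R_hv\|_j\le Ch^{2-j}\|v\|_2,\qquad j=0,1. \tag{3.1}$$

Suppose that $v\in H^2(\Omega)$ has compact support and that $D$ contains all elements meeting this support. Then $a(\Pi_hv,V)=(Av,V)+a(\Pi_hv-v,V)$ gives

$$|a(\Pi_hv,V)|\le C\|v\|_2\|V\|_D\qquad\forall V\in V^h. \tag{3.2}$$

Under Assumption 1, the function $g=R_hy-\Pi_hy$ satisfies

$$\max_t\|g(t)\|+\|g_t\|_T\le Ch^2. \tag{3.3}$$

We need an enriching operator, a standard tool for elliptic state constrained problems [2].

**Lemma 1** *There is a linear map $E:V^h\to H^2(\Omega)$ with*

$$\Pi_hEV=V,\qquad\|EV\|_2\le C\|A_hV\|,\qquad\|EV\|\le C\|V\|.$$

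*Proof* Let $v=A^{-1}A_hV$, so that $V=R_hv$ and $\|v\|_2\le C\|A_hV\|$. Choose a smooth bump $b$ with $b(0)=1$ and so small a support that the functions $b_i=b((\cdot-x_i)/h)$ have disjoint supports. Put $EV=v+\sum_i(V-v)(x_i)b_i$. The $H^2$ norm of the sum is at most $Ch^{-2}\|V-\Pi_hv\|\le C\|v\|_2$. Finally, $\|EV-V\|\le Ch^2\|A_hV\|\le C\|V\|$. ∎

Let $k=T/N$, $t_n=nk$ and $I_n=(t_{n-1},t_n]$. A bar denotes the mean over $I_n$, and $D_kV^n=(V^n-V^{n-1})/k$. The space $V_{h,k}$ consists of the functions with a constant value $V^n\in V^h$ on each $I_n$. The discrete state of a control $v$ is given by

$$D_kY^n+A_hY^n=P_h(\bar f^n+\bar v^n),\qquad Y^0=P_hy_0. \tag{3.4}$$

For test functions and differences of states we use the convention $V^0=0$ and put

$$\mathcal LV=D_kV+A_hV,\qquad\|V\|_*=\|\mathcal LV\|_T.$$

The map $\mathcal L$ is a bijection of $V_{h,k}$. Since $(D_kV,A_hV)_T\ge0$, each of $\|V\|_T$, $\|D_kV\|_T$ and $\|A_hV\|_T$ is at most $\|V\|_*$.

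**Lemma 2** *Let Assumption 1 hold. There is a control $\hat u\in V_{h,k}$ whose discrete state $\hat Y$ satisfies $\hat Y^n=R_hy(t_n)$ for $t_n\ge T_0$, and*

$$\|u-\hat u\|_T+\|y-\hat Y\|_T\le C(k+h^{3/2}),\qquad\max_{i,n}|\hat Y^n(x_i)-y(x_i,t_n)|\le Ch. \tag{3.5}$$

*Moreover, for all $V\in V_{h,k}$,*

$$|\alpha(\hat u,\mathcal LV)_T+(\hat Y-y_d,V)_T+\langle\mu,V\rangle|\le C(k+h^{3/2})\|V\|_*. \tag{3.6}$$

*Proof* For fixed $t$ let $v=A^{-1}(p-R_hp)$. By (2.1), (2.2) and (3.1),

$$\|p-R_hp\|^2=a(p,v-R_hv)\le C\big(h^2\|p_t+y-y_d\|+h^{3/2}\big)\|v\|_2.$$

Hence $\|p-R_hp\|_T\le Ch^{3/2}$, and therefore $\|u-P_h\bar u\|_T\le C(k+h^{3/2})$. Define

$$\hat Y^n=R_hy(t_n)+H^n,\qquad H^n=(1-t_n/T_0)^+(I+kA_h)^{-n}(P_hy_0-R_hy_0).$$

Then $\hat Y^0=P_hy_0$ and $\|H^n\|+\|D_kH^n+A_hH^n\|\le Ch^2$. As $A_hR_hy=P_hAy$, the function $\hat Y$ solves (3.4) with the control

$$\hat u^n=P_h\bar u^n+(R_h-P_h)D_ky(t_n)+P_hA(y(t_n)-\bar y^n)+D_kH^n+A_hH^n.$$

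The regularity of $y$ gives the first estimate in (3.5). The second follows from (3.3) and an inverse estimate.

Testing (2.1) with $V$ and summing by parts, we obtain

$$(y-y_d,V)_T+\langle\mu,V\rangle=\sum_nk\,(p(t_{n-1}),D_kV^n)+(R_hp,A_hV)_T.$$

The right-hand side differs from $(p,\mathcal LV)_T=-\alpha(u,\mathcal LV)_T$ by at most $C(k+h^{3/2})\|V\|_*$. Together with (3.5) this proves (3.6). ∎

We now construct the meshes for the upper bound. Let Assumption 3 hold and put $\omega=e^{i\pi/3}$. For integers $q\ge0$ and $M\ge\max(1,q^{10})$ define

$$\ell=\frac{2\pi}M,\qquad h=\frac{\ell}{|q+\omega|},\qquad\delta=\frac{\sqrt3}2\,\frac{h^2}\ell,\qquad\Lambda=\frac{i\ell}{q+\omega}\,(\mathbb Z+\omega\mathbb Z). \tag{3.7}$$

The set $\Lambda$ is an equilateral lattice of side $h$ in the plane of $r+i\theta$, and $i\ell$ is a primitive vector of it. Hence $\Lambda$ is $2\pi$-periodic in $\theta$, and its points lie on the lines $r\in\delta\mathbb Z$ with spacing $\ell$. Since $|q+\omega|^{11}\le CM|q+\omega|\le C/h$, we have

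$$ch^{12/11}\le\delta\le h,\qquad\ell^{3/2}+h^{7/5}\le C\delta^{5/4}. \tag{3.8}$$

Fix an open neighbourhood $U_1\Subset U$ of $X(J\times\mathbb T)$. We call a quasi-uniform mesh a *spiral mesh* if in $U_1$ it is obtained from the triangulation of $\Lambda$ by mapping the vertices with $X$.

Such meshes exist for small $h$, with constants independent of $M$ and $q$. In $\Psi^{-1}(\Omega)$ take the points $e^{\pm r+i\theta}$ with $r+i\theta\in\Lambda$ and $r\in J^*$. Outside this annulus add boundary and interior nodes with spacing comparable to $h$. Form the Delaunay triangulation and move its vertices by $\Psi$. The exponential map preserves angles, so the lattice triangles stay almost equilateral and are Delaunay triangles away from the edge of the annulus.

Two cases are of particular interest.

- For $q=0$ we have $\delta\asymp h$, and mesh edges form rings along the curves $\Gamma(j\delta)$.
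- For $M=q^{10}$ we have $h\asymp q^{-11}$ and $\delta\asymp h^{12/11}$. One family of edges crosses the curves at an angle of order $h^{1/11}$.

The next lemma is a superconvergence estimate of a classical type, compare [1].

**Lemma 3** *Let Assumptions 1 and 3 hold and fix $\chi\in C_c^\infty(U_1\times(0,T))$. On spiral meshes with small $h$, the function $G^n=\Pi_h(\chi g)(t_n)$ satisfies $\|G\|_*\le Ch^{7/5}$.*

*Proof* By (3.3), $\|D_kG\|_T\le Ch^2$. To estimate $A_hG$, we fix the time. For a node $x_i=X(\zeta)$ whose patch lies in $U_1$, put

$$\kappa(v)=(\nabla(v-\Pi_hv),\nabla\varphi_i).$$

The six neighbours of $x_i$ are $x_i+hv_j(h)$, where $v_j(h)=(X(\zeta+he_j)-X(\zeta))/h$ with unit vectors satisfying $e_{j+3}=-e_j$. The $v_j$ are smooth near $h=0$, and $v_{j+3}(-h)=-v_j(h)$.

For a homogeneous polynomial $P$ of degree $d$ in $x-x_i$ we therefore have $\kappa(P)=h^d\Phi(h)$, where $\Phi$ is smooth, uniformly in $\zeta$ and $e_j$, and $\Phi(-h)=(-1)^d\Phi(h)$. For $d\le1$ we have $\Phi=0$, and for $d=3$ we get $\Phi(h)=O(h)$.

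For $d=2$, the value $\Phi(0)$ belongs to an exactly periodic triangulation. On it the interpolation error of $P$ is periodic and the basis functions sum to one, so $\Phi(0)=0$. Since $\Phi$ is even, $\Phi(h)=O(h^2)$. Consequently $|\kappa(P)|\le Ch^3\|P\|_{3,D_i}$ for all cubic $P$, where $D_i$ is a disc of radius $Ch$ containing the patch.

By [7] there is a cubic $P$ with $|y-P|_{j,D_i}\le Ch^{17/5-j}|y|_{17/5,D_i}$ for $j\le3$. Also $|\kappa(v)|\le Ch|v|_{2,D_i}$. It follows that

$$|a(g,\varphi_i)|=|a(y-\Pi_hy,\varphi_i)|\le Ch^{12/5}\|y\|_{17/5,D_i}.$$

Summation gives

$$|a(g,V)|\le Ch^{7/5}\|V\|\qquad\text{for }V\in V^h\text{ supported in }U_1. \tag{3.9}$$

Let $a_{ij}=a(\varphi_i,\varphi_j)$, and indicate nodal values by subscripts. Choose $\psi\in C_c^\infty(U_1)$ equal to one near the spatial support of $\chi$. By (3.3) and (3.9),

$$\|\Pi_h(\psi g)\|_1^2=a(g,\Pi_h(\psi^2g))-\tfrac12\sum_{i,j}a_{ij}g_ig_j(\psi_i-\psi_j)^2\le Ch^{17/5}.$$

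For any $V\in V^h$,

$$a(\Pi_h(\chi g),V)-a(g,\Pi_h(\chi V))=\sum_iV_i\sum_ja_{ij}\big[g_i+(g_j-g_i)\big](\chi_j-\chi_i).$$

Since $\sum_ja_{ij}(\chi_j-\chi_i)=a(\Pi_h\chi-\chi_i,\varphi_i)=O(h^2)$, this is bounded by $C(\|g\|+\|\Pi_h(\psi g)\|_1)\|V\|$. Another use of (3.9) yields $\|A_h\Pi_h(\chi g)\|\le Ch^{7/5}$. ∎

## 4 Error estimates for the optimal control problem

Following [9], we minimize (1.1) with the state replaced by the solution of (3.4), under the constraints $Y^n(x_i)\le\phi$ for $n\ge1$. There is a unique optimal control $u_{h,k}$, which belongs to $V_{h,k}$. We denote its state by $Y$. There is also a nonnegative combination $\mu_{h,k}$ of evaluations at pairs $(x_i,t_n)$ with $Y^n(x_i)=\phi$ such that

$$\alpha(u_{h,k},\mathcal LV)_T+(Y-y_d,V)_T+\langle\mu_{h,k},V\rangle=0\qquad\forall V\in V_{h,k}.$$

Put $z=Y-\hat Y$, so that $\mathcal Lz=u_{h,k}-\hat u$. Comparison with (3.6) gives

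$$|\alpha(\mathcal Lz,\mathcal LV)_T+(z,V)_T-\langle\mu-\mu_{h,k},V\rangle|\le C(k+h^{3/2})\|V\|_*. \tag{4.1}$$

We start with a lower bound in terms of the number of different arrival times. In it the mesh is arbitrary and $\delta$ is a free parameter.

**Proposition 1** *Let Assumptions 1 and 2 hold, and fix $K\ge1$. Suppose that $K^{-1}h^{12/11}\le\delta\le Kh$. Suppose also that $\tau$ takes at most $K\delta^{-1/6}$ different values at the nodes in any disc of radius $\delta^{5/6}$ contained in $U_0$. Then, for small $h$ and $k$,*

$$\|u-u_{h,k}\|_T\ge c\,(k+\delta^{5/4}).$$

*Proof* *Step 1: reduction.* For $u\in H^1(0,T;L^2(\Omega))$ one has $k^{-1}\|u-\bar u\|_T\to\|u_t\|_T/\sqrt{12}$. This is clear for smooth functions and extends by density. If $u_t=0$, then $p=0$ and $\mu=y_d-y\in L^2(\Omega_T)$, contrary to Assumption 2. Hence $\|u-u_{h,k}\|_T\ge ck$.

If the assertion is false, there is thus a sequence of discretizations with $h,k\to0$ and $\|u-u_{h,k}\|_T+k=o(\delta^{5/4})$. All $o$-symbols below refer to this sequence. Put $\rho=\delta^{5/6}$. From $h\le C\delta^{11/12}$ we get $h=o(\rho)$ and $h^{3/2}=o(\delta^{5/4})$.

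Let $F=Ez$, and define $Q\in V_{h,k}$ by $\langle\mu-\mu_{h,k},V\rangle=(Q,\mathcal LV)_T$. By (3.5), (4.1) and Lemma 1,

$$\|z\|_*+\|Q\|_T+\|F\|_{L^2(0,T;H^2(\Omega))}+\|D_kF\|_T=o(\delta^{5/4})=o(\rho^{3/2}). \tag{4.2}$$

*Step 2: choice of a cylinder.* After shrinking $U_0$, we may assume that $\tau$ is one coordinate of a $C^1$ chart. Let $U'\Subset U_0$ be a fixed disc. For $x_*\in U'$ put $t_*=\tau(x_*)$, and let $[\,\cdot\,]$ denote the root mean square over $|t-t_*|<\rho$.

Let $R\in\{\rho,\sqrt\delta\}$. For given $(x,t)$, the points $x_*$ with $|x_*-x|<R$ and $|\tau(x_*)-t|<\rho$ form a set of area at most $CR\rho$. This set is empty unless $|\tau(x)-t|\le CR$. By Fubini's theorem,

$$\int_{U'}\big[\|v\|_{B(x_*,R)}\big]^2dx_*\le CR\int_0^T\!\!\int_{\{|\tau-t|\le CR\}}v^2\,dx\,dt.$$

The right-hand side is at most $CR\|v\|_T^2$. By the trace theorem it is also at most $CR^2\|v\|^2_{L^2(0,T;H^1(\Omega))}$.

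Write $B=B(x_*,\rho)$ and $B^*=B(x_*,\sqrt\delta)$. By (4.2), (3.3) and Chebyshev's inequality, we can choose $x_*$ such that simultaneously

$$\big[\|Q\|_B\big]+\big[\|D_kz\|_B\big]=o(\rho^2),\qquad\big[\|g_t\|_B\big]\le Ch^2\rho^{1/2}, \tag{4.3}$$

$$\big[|F|_{2,B^*}\big]+\big[\|D_kF\|_{B^*}\big]=o(\delta^{3/2}),\qquad\big[\|\nabla F\|_B\big]=o(\rho\,\delta^{5/4})=o(\delta^2). \tag{4.4}$$

Fix $c_1\in(0,\frac12)$ so small that $\Gamma(t)$ meets $B(x_*,\rho/8)$ whenever $|t-t_*|\le c_1\rho$. Group the time indices into consecutive blocks of $N_0=\lceil\rho^2/k\rceil$ indices. Let $\mathcal N$ be the union of the blocks whose time intervals lie in $\{|t-t_*|\le c_1\rho\}$. Since $N_0k=o(\rho)$, we have $\#\mathcal N\ge c_1\rho/k$.

We say that a property holds for *most* $n$ if it fails for only $o(\#\mathcal N)$ indices in $\mathcal N$. A nonnegative quantity with mean $o(\delta^2)$ over $\mathcal N$ is uniformly $o(\delta^2)$ for most $n$.

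Let $S^n$ be the mean of $F^n$ over $B^*$. The functional $F^n\mapsto F^n(x_*)-S^n$ vanishes on affine functions. Scaled Sobolev inequalities on $B^*$ and $B$, together with (4.4), give

$$\|F^n-S^n\|_{L^\infty(B)}\le C\big(\sqrt\delta\,|F^n|_{2,B^*}+\|\nabla F^n\|_B\big)=o(\delta^2)\quad\text{for most }n. \tag{4.5}$$

*Step 3: most blocks contain a contact.* Let $B'=B(x_*,\rho/2)$. Call a block in $\mathcal N$ *empty* if $Y^n(x_i)<\phi$ for all its indices $n$ and all nodes $x_i\in B'$. Let $L$ be the total duration of the empty blocks.

Put $\vartheta^n=\min(j,N_0+1-j)/N_0$ if $n$ is the $j$-th index of an empty block, and $\vartheta^n=0$ otherwise. Then $\sum_nk\vartheta^n\ge L/4$ and $|D_k\vartheta|\le\rho^{-2}$. Both $\vartheta$ and $D_k\vartheta$ vanish outside a set of times of measure at most $2L$.

Choose $\psi\in C_c^\infty(B')$ with $0\le\psi\le1$, $\psi=1$ on $B(x_*,\rho/4)$ and $\|\psi\|_2\le C/\rho$. For $V^n=\vartheta^n\Pi_h\psi$ we have $\langle\mu_{h,k},V\rangle=0$. Assumption 2, (3.2) and (4.3) therefore give

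$$c\rho L\le\langle\mu,V\rangle=(Q,\mathcal LV)_T\le C\rho^{-1}(L\rho)^{1/2}\big[\|Q\|_B\big]=(L\rho)^{1/2}\,o(\rho).$$

Hence $L=o(\rho)$, and most $n$ lie in a nonempty block.

The nodal values of $z$ in $B'$ hardly change within a block. For $N_0=1$ there is nothing to show. Otherwise $N_0k\le2\rho^2$, and their oscillation in time over a block is at most $Ch^{-1}\sum k\|D_kz^n\|_B$, the sum being taken over the block. By (4.3), the mean of this bound over the blocks is $o(\rho^4/h)=o(\delta^{7/3})$. The oscillation over the block containing $n$ is thus $o(\delta^2)$ for most $n$.

*Step 4: the lower envelope.* With $\lambda_*=\lambda(x_*,t_*)$ define

$$e_i(t)=\lambda_*(t-\tau(x_i))^2-g(x_i,t_*),\qquad e(t)=\min_{x_i\in B'}e_i(t).$$

Let $x_i\in B'$ and $|t-t_*|<\rho$. By (2.3), (4.3) and an inverse estimate,

$$|(w-g)(x_i,t)-e_i(t)|\le C(\rho^3+h\rho^{3/2})\le C(\delta^{5/2}+\delta^{13/6})=o(\delta^2).$$

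For $n\in\mathcal N$ the discrete constraint reads

$$F^n(x_i)=z^n(x_i)\le(w-g)(x_i,t_n),$$

with equality at a contact. At a node which realizes $e(t_n)$, this inequality and (4.5) show that $S^n\le e(t_n)+o(\delta^2)$ for most $n$.

For the converse, take a contact $(x_i,t_{n'})$ with $x_i\in B'$ and $n'$ in the block of $n$. Then $|t_n-t_{n'}|\le\rho^2$, so $|e(t_n)-e(t_{n'})|\le C\rho^3$. Step 3 gives $z^n(x_i)\ge e(t_n)-o(\delta^2)$ for most $n$. Using (4.5) again, we arrive at

$$S^n=e(t_n)+o(\delta^2)\qquad\text{for most }n. \tag{4.6}$$

*Step 5: counting breakpoints.* The function $e(t)-\lambda_*t^2$ is a minimum of affine functions with at most $K\delta^{-1/6}$ different slopes. It therefore has fewer than $K\delta^{-1/6}$ breakpoints.

Let $\varepsilon=c_1/(8K)$ and $j=\lceil\varepsilon\delta/k\rceil$. Eventually $jk\le2\varepsilon\delta$, and $j=o(\#\mathcal N)$. The number of $n$ for which $(t_{n-j},t_{n+j})$ contains a breakpoint is at most

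$$2jK\delta^{-1/6}\le4\varepsilon K\rho/k\le\tfrac12\#\mathcal N.$$

For all other $n$,

$$e(t_{n+j})-2e(t_n)+e(t_{n-j})=2\lambda_*(jk)^2\ge c\,\delta^2. \tag{4.7}$$

On the other hand,

$$|S^{n+j}-S^n|\le C\delta^{-1/2}\sum_{l=n+1}^{n+j}k\|D_kF^l\|_{B^*},$$

and the right-hand side has mean $o(\delta^2)$ by (4.4). Thus $S^{n+j}-2S^n+S^{n-j}=o(\delta^2)$ for most $n$. This contradicts (4.6) and (4.7). ∎

**Theorem 1** *Let Assumptions 1 and 2 hold. On every quasi-uniform family of triangulations, and for all small $h$ and $k$,*

$$\|u-u_{h,k}\|_T\ge c\,(k+h^{15/11}).$$

*Suppose in addition that the meshes are fitted to the curve, in the sense that different values of $\tau$ at nodes in $U_0$ differ by at least a fixed multiple of $h$. Then*

$$\|u-u_{h,k}\|_T\ge c\,(k+h^{5/4}).$$

*Proof* For $\delta=h^{12/11}$, a disc of radius $\delta^{5/6}$ contains at most $C\delta^{5/3}h^{-2}=C\delta^{-1/6}$ nodes. On a fitted mesh take $\delta=h$. The nodes in such a disc then have at most $C\delta^{5/6}/h=C\delta^{-1/6}$ different arrival times. Proposition 1 applies in both cases. ∎

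We turn to the upper bound. For the rest of this section Assumptions 1 and 3 hold, the mesh is a spiral mesh, $\delta$ is given by (3.7), and $h,k$ are small. We follow the comparison argument of Falk [8], with a multiplier and a state which both reproduce the jumps from row to row.

Let $\sigma(t)$ be a point of $\delta\mathbb Z$ nearest to $t$, and put $s(t)=(t-\sigma(t))^2$. The function $s$ is Lipschitz, $0\le s\le\delta^2/4$, and $s'=2(t-\sigma)$ almost everywhere.

For $t\in J$ the curve $\Gamma(\sigma(t))$ carries $M$ nodes, equidistant in $\theta$. Let $\mathcal I_tv$ be the periodic piecewise linear function of $\theta$ which interpolates $v$ at these nodes. Then

$$\langle\nu,V\rangle=\int_J\int_{\mathbb T}\mathcal I_tV(t)\;m(t,\theta)\,d\theta\,dt,\qquad V\in V_{h,k},$$

is a nonnegative combination of the values $V^n(x_i)$.

**Lemma 4** *For all $V\in V_{h,k}$ we have $|\langle\mu-\nu,V\rangle|\le C\delta^{5/4}\|V\|_*$.*

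*Proof* Let $F=EV$. By (2.2) and (3.1), $|\langle\mu,V-F\rangle|\le Ch^{3/2}\|V\|_*$. The functional $\nu$ takes the same value on $V$ and $F$.

Put $Z(r,t)=F(X(r,\cdot),t)\in L^2(\mathbb T)$. As a function of $r$ it has $H^2$ norm at most $C\|F(t)\|_2$. The trace theorem also gives $\|Z(r,t)\|_{H^{3/2}(\mathbb T)}\le C\|F(t)\|_2$. Hence

$$\|Z(\sigma(t),t)-\mathcal I_tF(t)\|_{\mathbb T}\le C\ell^{3/2}\|F(t)\|_2.$$

Let $Z_\epsilon$ be the mollification of $Z$ in $r$ at the scale $\epsilon=\sqrt\delta$. The derivative $\partial_rZ$ is Hölder continuous in $r$ with exponent $1/2$. Therefore

$$\big\|Z(t,t)-Z(\sigma(t),t)-\tfrac12s'(t)\,\partial_rZ_\epsilon(t,t)\big\|_{\mathbb T}\le C\delta\epsilon^{1/2}\|F(t)\|_2=C\delta^{5/4}\|F(t)\|_2.$$

In view of (3.8), it remains to estimate

$$\int_Js'(t)H(t)\,dt,\qquad H(t)=\int_{\mathbb T}\partial_rZ_\epsilon(t,t)\,m(t,\theta)\,d\theta.$$

The function $H$ vanishes at the ends of $J$. Inside $I_n$ it satisfies $|H'|\le C\epsilon^{-1/2}\|F^n\|_2$. Its jump at $t_{n-1}$ is at most $C\epsilon^{-3/2}\|F^n-F^{n-1}\|\le C\epsilon^{-3/2}k\|D_kV^n\|$. The total variation of $H$ is thus at most $C\delta^{-3/4}\|V\|_*$. Integration by parts and $s\le\delta^2$ finish the proof. ∎

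**Lemma 5** *There is $W\in V_{h,k}$ such that $\hat Y+W\le\phi$ at all nodes and*

$$\|W\|_*\le C\delta^{5/4},\qquad\langle\nu,\phi-\hat Y-W\rangle\le C(k^2+\delta^{5/2}).$$

*Proof* Extend $\lambda$ to a Lipschitz function on $\mathbb R^3$. Mollify $x\mapsto\lambda(x,\tau(x))$ at the scale $\sqrt\delta$, and subtract a sufficiently large multiple of $\sqrt\delta$. The resulting function $\lambda_\delta$ satisfies $|\nabla\lambda_\delta|+\sqrt\delta\,|\nabla^2\lambda_\delta|\le C$ and

$$0<\lambda(x,t)-C\sqrt\delta\le\lambda_\delta(x)\le\lambda(x,t)\qquad\text{for }t\in J,\ |t-\tau(x)|\le2\sqrt\delta.$$

Let $J'$ be the largest subinterval of $J$ with end points in $\delta\mathbb Z$. Choose $\psi\in C_c^\infty(-2,2)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. Define

$$\xi(x,t)=1_{J'}(t)\,s(t)\,\lambda_\delta(x)\,\psi\Big(\frac{t-\tau(x)}{\sqrt\delta}\Big),$$

extended by zero outside $U$. This function is nonnegative and Lipschitz in time, and $|\xi_t|+|\xi|+|\nabla\xi|+|\nabla^2\xi|\le C\delta$. At each time, the elements meeting its support have total area at most $C\sqrt\delta$. With (3.2) we obtain $\|(\Pi_h\xi(t_n))_n\|_*\le C\delta^{5/4}$.

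At a node in the support of $\xi$ we have $\tau(x_i)\in\delta\mathbb Z$, so $s(t)\le(t-\tau(x_i))^2$. Hence $\xi\le w$ at all nodes.

Fix $\chi\in C_c^\infty(U_1\times(T_0,T))$ equal to one near $\mathcal A$, and put

$$W^n=\Pi_h(\xi-\chi g)(t_n).$$

Lemma 3 and (3.8) give the bound for $\|W\|_*$. At nodes where $\chi=1$ we have $\hat Y+W=y+\xi\le\phi$. Elsewhere $w\ge c>0$, while $\hat Y+W-y=O(h)$ by (3.3) and (3.5). Thus $\hat Y+W$ is feasible.

On the support of $\nu$ we have $\chi=1$. For $t\in I_n\cap J$, let $d(t)$ be the maximum of $(w-\xi)(x_i,t_n)$ over the nodes on $\Gamma(\sigma(t))$. It remains to show that $\int_Jd\,dt\le C(k^2+\delta^{5/2})$.

The times $t$ with $t_n>T_2$ have measure at most $k$. For them $d(t)\le C(k+\delta^2)$, because $w$ is Lipschitz.

If $t_n\in J$, then (2.3) gives $d(t)\le C(k+\delta)^2$. This suffices when $k\ge\delta$. It also suffices for the times with $t_n\in J\setminus J'$, which have measure at most $C(k+\delta)$.

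In the remaining case $k<\delta$ and $t_n\in J'$, we have

$$d(t)\le C\big((t_n-\sigma(t))^2-s(t_n)\big)+C\delta^{5/2}.$$

The expression in parentheses is at most $Ck\delta$. It vanishes unless $\sigma(t)\ne\sigma(t_n)$, which happens on a set of measure at most $Ck/\delta$. Its integral is therefore at most $Ck^2$. ∎

**Theorem 2** *Let Assumptions 1 and 3 hold. On the spiral meshes given by (3.7), and for all small $h$ and $k$,*

$$\|u-u_{h,k}\|_T\asymp k+\delta^{5/4},\qquad\|y-Y\|_T\le C(k+\delta^{5/4}).$$

*In particular, the control error is of exact order $k+h^{5/4}$ for $q=0$, and of exact order $k+h^{15/11}$ for $M=q^{10}$.*

*Proof* The arrival times of the nodes in $U_1$ belong to $\delta\mathbb Z$. Hence the lower bound follows from Proposition 1 and (3.8).

For the upper bound let $V=z-W=Y-(\hat Y+W)$. Feasibility of $\hat Y+W$ and complementarity give $\langle\mu_{h,k},V\rangle\ge0$. Feasibility of $Y$ gives $\langle\nu,V\rangle\le\langle\nu,\phi-\hat Y-W\rangle$. By Lemmas 4 and 5,

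$$\langle\mu-\mu_{h,k},V\rangle\le\langle\mu-\nu,V\rangle+\langle\nu,V\rangle\le C\delta^{5/4}\|V\|_*+C(k^2+\delta^{5/2}).$$

We insert this and $z=V+W$ into (4.1) and find

$$\alpha\|V\|_*^2\le C\big(\|W\|_*+k+h^{3/2}+\delta^{5/4}\big)\|V\|_*+C(k^2+\delta^{5/2}).$$

Thus $\|z\|_*\le C(k+\delta^{5/4})$, and (3.5) completes the proof. ∎

For the solutions covered by Theorem 2, the order $h+k^{1/2}$ of [4, 9] improves to $h^{15/11}+k$ on a suitable mesh, and no quasi-uniform mesh gives more. The results of [4, 9], in return, need no information on the active set.

The barrier is not one of approximation. By (3.5), the space $V_{h,k}$ approximates $u$ with order $k+h^{3/2}$. So under Assumptions 1 and 2, with $k=o(h^{15/11})$, the scheme fails to be quasi-optimal on every quasi-uniform family. We make no claim about control bounds, or about graded or time-dependent meshes.

## 5 Example

We verify the assumptions for Example 2 of [9]. No control bounds are specified there, and we impose none. We reverse the sign of the state, so that the constraint becomes an upper bound and matches the nonnegative multiplier density printed in [9].

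Let $\Omega$ be the unit disc, $T=1$ and $\phi=0$. Put

$$\beta(t)=(1-4t)^++(4t-3)^+,\qquad\gamma(t)=\Big(\tfrac1{16}-\big(t-\tfrac12\big)^2\Big)^+,$$

$$y=-\Big(|x|^2-\frac{t^2}4\Big)^2\exp\Big(\frac{8|x|^2}{t^2-4}\Big)-\beta(t),\qquad p=-\gamma(t)\Big(2-\frac t2-|x|\Big)\Big(|x|-\frac t2\Big)^+.$$

Both functions satisfy the Neumann condition. The state is smooth in space, with all spatial derivatives Lipschitz in time, and $p$ is Lipschitz. The singular part of $-\Delta p(t)$ is the measure $\mu_t$ with density $(2-t)\gamma(t)$ on the circle $|x|=t/2$. With $u=-p/\alpha$, equations (1.2) and (2.1) define bounded data $f$ and $y_d$. Assumption 1 follows.

Assumption 3 holds with $J=[\frac14,\frac34]$, $J^*=(\frac18,\frac78)$ and

$$\tau(x)=2|x|,\qquad\lambda=\frac14\Big(|x|+\frac t2\Big)^2\exp\Big(\frac{8|x|^2}{t^2-4}\Big),\qquad m=\frac t2(2-t)\gamma(t).$$

For $\Psi$ we take a radial diffeomorphism with $\Psi(e^{r+i\theta})=\frac r2e^{i\theta}$ for $r\in J^*$. Theorems 1 and 2 give the following bounds for this example.

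| Quasi-uniform mesh | $L^2(\Omega_T)$ error of the control |
|---|---|
| arbitrary | $\ge c(k+h^{15/11})$ |
| nodes on concentric circles at distance $\asymp h$ | $\ge c(k+h^{5/4})$ |
| ring mesh, $q=0$ | $\asymp k+h^{5/4}$ |
| spiral mesh, $M=q^{10}$ | $\asymp k+h^{15/11}$ |

With the coupling $k\asymp h$ used in [9], the last two rows both give first order, which agrees with the order observed in Table 2 of [9]. The advantage of the spiral over the rings appears once $k=o(h^{5/4})$.

## References

1. Blum, H., Lin, Q., Rannacher, R.: Asymptotic error expansion and Richardson extrapolation for linear finite elements. *Numer. Math.* **49**, 11–37 (1986)
2. Brenner, S.C.: Finite element methods for elliptic distributed optimal control problems with pointwise state constraints. arXiv:2008.08141 (2020)
3. Casas, E., Mateos, M., Vexler, B.: New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.* **20**, 803–822 (2014)
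4. Christof, C., Vexler, B.: New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints. *ESAIM Control Optim. Calc. Var.* **27**, article 4 (2021)
5. Deckelnick, K., Hinze, M.: Convergence of a finite element approximation to a state constrained elliptic control problem. *SIAM J. Numer. Anal.* **45**, 1937–1953 (2007)
6. Deckelnick, K., Hinze, M.: Variational discretization of parabolic control problems in the presence of pointwise state constraints. *J. Comput. Math.* **29**, 1–16 (2011)
7. Dupont, T., Scott, R.: Polynomial approximation of functions in Sobolev spaces. *Math. Comput.* **34**, 441–463 (1980)
8. Falk, R.S.: Error estimates for the approximation of a class of variational inequalities. *Math. Comput.* **28**, 963–971 (1974)
9. Gong, W., Hinze, M.: Error estimates for parabolic optimal control problems with control and state constraints. *Comput. Optim. Appl.* **56**, 131–151 (2013)
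10. Kahle, C.: *Relaxierungsverfahren zur numerischen Lösung von parabolischen Kontrollproblemen mit Zustandsschranken*. Diploma thesis, Universität Hamburg (2009)
11. Leykekhman, D., Vexler, B., Wagner, J.: A priori error estimates for optimal control problems governed by the transient Stokes equations and subject to state constraints pointwise in time. arXiv:2407.20702 (2024)
12. Meidner, D., Rannacher, R., Vexler, B.: A priori error estimates for finite element discretizations of parabolic optimization problems with pointwise state constraints in time. *SIAM J. Control Optim.* **49**, 1961–1997 (2011)
13. Merino, P., Neitzel, I., Tröltzsch, F.: On linear-quadratic elliptic control problems of semi-infinite type. *Appl. Anal.* **90** (2011)
14. Still, G.: Discretization in semi-infinite programming: the rate of convergence. *Math. Program.* **91**, 53–69 (2001)
15. Vierling, M.: An optimal order error estimate for the variational discretization of optimal control problems in the presence of pointwise control and state constraints. arXiv:1003.1884 (2010)
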